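# A One-Sample Proof for Link Recommendation in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender can choose its suggestions by how much they extend the influence of a given group of users, called seeds. Corò, D'Angelo and Velaj studied this task in the Linear Threshold Model, assuming that each candidate link leaves a seed and that the weights entering any node, candidates included, sum to at most one. Their main theorem states that the expected influence is a monotone submodular function of the added links. They later strengthened this to modularity.

In this paper we prove both statements, under the same assumptions, in a few lines. We draw a single live-edge graph of the network with all the candidates added, and observe that each node depends on at most one candidate. The proof starts from the definition of the objective and never computes the probability of a graph or of a path. We also recover the known $1-\epsilon$ guarantee of the greedy algorithm, which holds with high probability, and show that one round of sampling and sorting gives the same guarantee for the increase in influence.

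## 1 Introduction

New connections change how far content travels in a social network. A platform that wants to give some users a larger audience must therefore decide which few links to suggest to them. The decision looks hard because links can interact: two links may reach the same people, or one may be useful only in the presence of another.

Corò et al. [2019, Theorem 1] proved that, in the Linear Threshold Model, links leaving the seeds have nonnegative and diminishing returns. In this paper we give a short proof of their theorem. It shows that such links do not interact at all, and that this is already true for each outcome of a suitable random experiment.

### 1.1 Related Work

Kempe et al. [2015] described the *Independent Cascade Model* (ICM) and the *Linear Threshold Model* (LTM) in terms of random *live-edge graphs*. They proved submodularity in the seed set by fixing one such graph and then averaging, and we follow this method. D'Angelo et al. [2019] studied the *Influence Maximization with Augmentation* problem (IMA), where the seeds are fixed and the edges are chosen, and proved submodularity under ICM.

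Under LTM, Khalil et al. [2014] established supermodularity for related edge addition and deletion problems. Corò et al. [2019] proved that the IMA objective is monotone and submodular, and deduced a $(1-1/\mathrm{e}-\epsilon)$-approximation from [Nemhauser *et al.*, 1978]. Their journal version [Corò *et al.*, 2021] obtains modularity and a factor of $1-\epsilon$. We know that version through its abstract and the account in [Chen *et al.*, 2024], so our comparison of proofs does not cover its text.

The structural fact that we use is well known: in an LTM live-edge graph there is only one way to walk backwards from a node. See, for example, [Chen *et al.*, 2010; Khalil *et al.*, 2014] and [Schoenebeck *et al.*, 2020, Remarks 2.3 and 2.4]. The work closest to our argument is that of Venkatramanan and Kumar [2010] and Goyal et al. [2011], who express the influence as a weighted sum over simple paths.

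**Our Contribution.** Our contribution is the proof of Theorem 1, whose statement is known. By realizing all the augmented networks on one sample, we reduce the theorem to a counting identity that gives monotonicity and modularity together. The proof uses no earlier result. Section 2.2 compares it with the previous routes, and the rest of the paper derives algorithmic consequences.

## 2 Notation and Problem Statement

We recall the diffusion model and then the optimization problem.

### 2.1 Information Diffusion Model

Let $G=(V,E,w)$ be a directed graph on $n$ nodes, with nonnegative edge weights whose sum over the edges entering any node is at most one. In a *live-edge graph* of $G$, each node independently keeps at most one of its incoming edges: it keeps $e$ with probability $w_e$, and keeps none with the remaining probability.

For a graph $H$ on $V$ and a seed set $A\subseteq V$, let $R_A(H)$ be the set of nodes reachable from $A$ in $H$, including $A$. The *influence* of $A$ is the expectation of $|R_A(H)|$ for a live-edge graph $H$. This is the definition used in [Corò *et al.*, 2019]. It agrees with the description of LTM by random thresholds [Kempe *et al.*, 2015], which we will not need.

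For the algorithms only, we use the Chernoff bound [Dubhashi and Panconesi, 2009, Theorem 1.1]: if $X$ is a sum of independent $[0,1]$-valued variables, $\mu=\mathbf E[X]$ and $0<\lambda<1$, then $\mathbf P(|X-\mu|>\lambda\mu)\le 2\exp(-\lambda^2\mu/3)$. Let $Z$ take values in $[1,n]$ and let $0<\eta<1$. Applying the bound to copies of $Z/n$ shows that the average of

$$r(\lambda,\eta)=\lceil 3n\lambda^{-2}\ln(2/\eta)\rceil$$

independent copies of $Z$ lies within $(1\pm\lambda)\mathbf E[Z]$ with probability at least $1-\eta$.

### 2.2 Problem Statement

An IMA instance consists of $G$, a seed set $A$, a budget $B$, and a set $C\subseteq(A\times V)\setminus E$ of weighted *candidate edges*. Corò et al. [2019] take $C=(A\times V)\setminus E$; we allow any subset. As in their formulation, the graph $\bar G=(V,\bar E,w)$ with $\bar E=E\cup C$ has nonnegative weights and satisfies

$$\sum_{u:(u,v)\in\bar E}w_{uv}\le 1\qquad\text{for all }v\in V. \tag{1}$$

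For $S\subseteq C$, let $\sigma(A,S)$ be the influence of $A$ in $G(S)=(V,E\cup S,w)$. The goal is to maximize $\sigma(A,S)$ subject to $|S|\le B$. We write $S^*$ for an optimal solution and $\mathrm{OPT}=\sigma(A,S^*)$.

**Previous Proofs Under LTM.** The proof in [Corò *et al.*, 2019] compares the live-edge distributions of different augmented graphs. For monotonicity, it distinguishes three cases for the choice made by the head of a new edge. For submodularity, given $S\subseteq T$, it associates live-edge graphs of $G(S)$ with families of live-edge graphs of $G(T)$ and sums their probabilities.

Alternatively, one can deduce modularity from the path expansions of [Venkatramanan and Kumar, 2010, Theorems 3.1 and 3.2] or [Goyal *et al.*, 2011], by grouping paths according to their first edge. The work then lies in the expansion. One derivation is a recursion over time steps and subgraphs. Another combines the uniqueness of live paths, a product formula for their probabilities, and a sum over all simple paths. Of these ingredients we keep only the uniqueness.

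## 3 Modularity and Approximation for IMA under LTM

We begin with the main theorem and then apply it to the greedy algorithm.

**Theorem 1.** *For every IMA instance under LTM, with candidates leaving $A$ and weights satisfying (1), there are numbers $c_e\ge0$, for $e\in C$, such that*

$$\sigma(A,S)=\sigma(A,\emptyset)+\sum_{e\in S}c_e\qquad\text{for all }S\subseteq C.$$

*In particular, $\sigma(A,\cdot)$ is monotone and submodular.*

*Proof.* By (1), we can draw a live-edge graph $H$ of $\bar G$. Let $H_S$ be $H$ with the candidates outside $S$ deleted. In $H_S$ each node independently keeps at most one incoming edge, and each $e\in E\cup S$ is kept with probability $w_e$. Hence $H_S$ is a live-edge graph of $G(S)$, and $\sigma(A,S)=\mathbf E|R_A(H_S)|$.

For $v\in R_A(H)$, let $P_v$ be a shortest path from $A$ to $v$ in $H$ (it has no edges if $v\in A$). In-degrees in $H$ are at most one, so every path from $A$ to $v$ in $H$ ends with $P_v$. Thus $v\in R_A(H_S)$ exactly when all candidates on $P_v$ belong to $S$. Being shortest, $P_v$ has no seed after its first node, so it contains at most one candidate.

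Let $n_e$ be the number of nodes $v\in R_A(H)$ whose path $P_v$ contains the candidate $e$. We have shown that

$$|R_A(H_S)|=|R_A(H_\emptyset)|+\sum_{e\in S}n_e. \tag{2}$$

Taking expectations gives the formula, with $c_e=\mathbf E[n_e]\ge0$. Adding $e$ to any set that does not contain it therefore gains exactly $c_e$, which gives monotonicity and submodularity. □

Both features of the problem used in the proof are needed.

- *Candidates must leave seeds.* Take $A=\{a\}$, $E=\emptyset$, and candidates $(a,u)$ and $(u,v)$ of weight one. The second gains $0$ alone and $1$ after the first, so submodularity fails.
- *Nodes must keep at most one edge.* Under ICM, where edges are kept independently, take $E=\emptyset$ and two candidates of weight $1/2$ from different seeds to one non-seed. Each gains $1/2$, but together they gain $3/4$, so modularity fails.

We now turn to the greedy algorithm of [Corò *et al.*, 2019], restated as Algorithm 1 with explicit parameters. From here on, $\epsilon,\delta\in(0,1)$ and $1\le B\le|C|$, so $A\neq\emptyset$. For the other budgets, $\emptyset$ or $C$ is optimal.

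> **Algorithm 1** Greedy selection.
>
> 1. Set $S=\emptyset$, $\lambda=\epsilon/(2B)$ and $\eta=\delta/(B|C|)$.
> 2. Repeat $B$ times:
>    - for each $e\in C\setminus S$, estimate $\sigma(A,S\cup\{e\})$ by averaging over $r(\lambda,\eta)$ fresh live-edge graphs;
>    - add to $S$ an edge with the largest estimate.
> 3. Return $S$.

The following guarantee implies the factor $1-1/\mathrm{e}-\epsilon$ of [Corò *et al.*, 2019, Corollary 1] and matches that of the journal version.

**Corollary 1.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$, Algorithm 1 returns a set $S$ with $\sigma(A,S)\ge(1-\epsilon)\mathrm{OPT}$.*

*Proof.* The algorithm makes at most $B|C|$ estimates, all for feasible sets. By a union bound, with probability at least $1-\delta$ they all have error at most $\lambda\,\mathrm{OPT}$. Assume that this happens.

Order the candidates as $e_1,e_2,\dots$ by nonincreasing $c_e$. By Theorem 1, $\mathrm{OPT}=\sigma(A,\emptyset)+\sum_{i\le B}c_{e_i}$. In round $i$ one of $e_1,\dots,e_i$ is still available, so the chosen edge $e$ satisfies $c_e\ge c_{e_i}-2\lambda\,\mathrm{OPT}$. Summing over the rounds gives $\sigma(A,S)\ge(1-2B\lambda)\mathrm{OPT}=(1-\epsilon)\mathrm{OPT}$. □

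## 4 Improving the Running Time

Since the gains $c_e$ never change, it is enough to estimate them once. Let $U=V\setminus A$, and let $G[U]$ be the subgraph induced by $U$. For $v\in U$, let $D_v\in[1,n]$ be the number of nodes reachable from $v$ in a live-edge graph of $G[U]$.

The formula for $c_e$ proved below also follows from [Venkatramanan and Kumar, 2010]. The idea of scoring edges by counting descendants in live-edge graphs appears in [Khalil *et al.*, 2014].

> **Algorithm 2** Sampling and sorting.
>
> 1. Draw $r(\epsilon/2,\delta/n)$ independent live-edge graphs of $G[U]$. For each $v\in U$, let $\tilde D_v$ be the average of $D_v$ over them.
> 2. Give each candidate $e=(a,v)$ the score $\tilde c_e=w_e\tilde D_v$ if $v\in U$, and $\tilde c_e=0$ otherwise.
> 3. Return a set $S$ of $B$ candidates with the highest scores.

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$, the output of Algorithm 2 satisfies*

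$$\sigma(A,S)-\sigma(A,\emptyset)\ge(1-\epsilon)\big(\mathrm{OPT}-\sigma(A,\emptyset)\big).$$

*If arithmetic operations and uniform random draws have unit cost, its running time is $O(n^2\epsilon^{-2}\log(2n/\delta))$.*

*Proof.* We use $H$, $P_x$ and $n_e$ from the proof of Theorem 1. A candidate entering a seed lies on no path $P_x$, so it has $c_e=0$.

Consider a candidate $e=(a,v)$ with $v\in U$. If $P_x$ contains $e$, then $e\in H$ and the rest of $P_x$ leads from $v$ to $x$ in $H[U]$. Conversely, suppose that $e\in H$ and that $v$ reaches $x$ in $H[U]$. Prepending $e$ gives a path from $A$ to $x$ whose only seed is its first node. This path ends with $P_x$, so it equals $P_x$.

Hence $n_e=\mathbf 1[e\in H]\,D_v$, with $D_v$ evaluated in $H[U]$, which is a live-edge graph of $G[U]$. A simple path starting at $v$ uses no edge entering $v$, so $D_v$ is determined by the choices of the other nodes. By independence,

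$$c_e=w_e\,\mathbf E[D_v].$$

By a union bound over $U$, with probability at least $1-\delta$ every $\tilde c_e$ lies within $(1\pm\epsilon/2)c_e$. In that case

$$\Big(1+\frac\epsilon2\Big)\sum_{e\in S}c_e\ \ge\ \sum_{e\in S}\tilde c_e\ \ge\ \sum_{e\in S^*}\tilde c_e\ \ge\ \Big(1-\frac\epsilon2\Big)\sum_{e\in S^*}c_e.$$

The guarantee follows from Theorem 1 and the inequality $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$.

It remains to bound the time. The alias method samples from a finite distribution in constant time after linear preprocessing [Vose, 1991]. So, after $O(n+|E|)$ preprocessing, each live-edge graph is drawn in $O(n)$ time.

To compute all the values $D_v$ in one graph, give each node a counter equal to one. Repeatedly remove a node with no remaining outgoing edge, and add its counter to that of its in-neighbor, if it has one. When $v$ is removed, its descendants form a tree that has been fully counted, so its counter equals $D_v$. At the end, the remaining nodes have out-degree at least one and in-degree at most one, so they form disjoint cycles. For $v$ on a cycle, $D_v$ is the sum of the counters on that cycle. With a queue, this takes $O(n)$ time per graph.

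There are $O(n\epsilon^{-2}\log(2n/\delta))$ graphs, and sorting the at most $n^2$ candidates takes $O(n^2\log(2n))$ time. This gives the stated bound. □

## 5 Conclusions and Future Work

Under LTM, the monotonicity and submodularity of the IMA objective follow from one observation: in a live-edge graph of the fully augmented network, each node depends on at most one link leaving the seeds. The resulting identity (2) holds in every sample and reduces link selection to estimating and sorting fixed gains.

Algorithm 2 takes about quadratic time even on sparse inputs. We leave open whether its guarantee can be achieved, for arbitrary weights satisfying (1), in time nearly linear in $n+|E|+|C|$.

## References

[Chen *et al.*, 2010] Wei Chen, Yifei Yuan, and Li Zhang. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, pages 88–97, 2010.

[Chen *et al.*, 2024] Xiaolong Chen, Yifan Song, and Jing Tang. Link recommendation to augment influence diffusion with provable guarantees. In *WWW*, 2024. arXiv:2402.19189.

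[Corò *et al.*, 2019] Federico Corò, Gianlorenzo D'Angelo, and Yllka Velaj. Recommending links to maximize the influence in social networks. In *IJCAI*, pages 2195–2201, 2019.

[Corò *et al.*, 2021] Federico Corò, Gianlorenzo D'Angelo, and Yllka Velaj. Link recommendation for social influence maximization. *ACM TKDD*, 15(6):1–23, 2021.

[D'Angelo *et al.*, 2019] Gianlorenzo D'Angelo, Lorenzo Severini, and Yllka Velaj. Recommending links through influence maximization. *Theor. Comput. Sci.*, 2019. arXiv:1706.04368.

[Dubhashi and Panconesi, 2009] Devdatt Dubhashi and Alessandro Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

[Goyal *et al.*, 2011] Amit Goyal, Wei Lu, and Laks V. S. Lakshmanan. SIMPATH: An efficient algorithm for influence maximization under the linear threshold model. In *ICDM*, 2011.

[Kempe *et al.*, 2015] David Kempe, Jon Kleinberg, and Éva Tardos. Maximizing the spread of influence through a social network. *Theory of Computing*, 11:105–147, 2015.

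[Khalil *et al.*, 2014] Elias B. Khalil, Bistra Dilkina, and Le Song. Scalable diffusion-aware optimization of network topology. In *KDD*, pages 1226–1235, 2014.

[Nemhauser *et al.*, 1978] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 14(1):265–294, 1978.

[Schoenebeck *et al.*, 2020] Grant Schoenebeck, Biaoshuai Tao, and Fang-Yi Yu. Limitations of greed: Influence maximization in undirected networks re-visited. In *AAMAS*, 2020. Full version: arXiv:2002.11679.

[Venkatramanan and Kumar, 2010] Srinivasan Venkatramanan and Anurag Kumar. New insights from an analysis of social influence networks under the linear threshold model. arXiv:1002.1335, 2010.

[Vose, 1991] Michael D. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Software Eng.*, 17(9):972–975, 1991.
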